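\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title{Community Trees Converge to Cluster Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify what the community tree of a network estimates. Suppose that the
vertices have latent positions drawn from a density and that nearby vertices are
joined. After rescaling, the community tree converges to the cluster tree of the
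density, and it can attain the minimax rate in dimensions one and two. The
convergence extends to persistent homology in every degree. It survives the random
insertion of a constant fraction of all possible edges, but it survives random
deletion only if a typical vertex loses no edge. A relaxed form of clique
percolation tolerates both kinds of noise and general link functions. In a range of
noisy models, the signal strength that these trees need is of the order below which
no method can count the clusters.
\end{abstract}

\section{Introduction}

The clique percolation method (CPM \cite{palla}) finds overlapping communities in a
network by linking $k$-cliques that share $k-1$ vertices. Chen, Chen, Guo and
Banerjee \cite{ccgb} arranged the communities of all orders $k$ into a community
tree. They modeled it on the cluster tree of a density \cite{hartigan,cd}, which
records how the components of the superlevel sets merge. They bounded the change in
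the tree by the total star number ($TSN$) of the edited edges, and asked how the
tree responds to stochastic updates. Their link between the two trees is an analogy,
and it leaves open whether a community tree estimates any population quantity.

In this paper, we prove that in a latent distance network the community tree is a
consistent estimator of the cluster tree of the latent density, with the clique
order playing the role of the density level (Theorem~\ref{thm:main}). We then
determine how much random updating it tolerates (Theorem~\ref{thm:cpm}), extend it
to networks in which most nearby pairs may be unlinked (Theorem~\ref{thm:relaxed}),
and prove a lower bound for all estimators (Theorem~\ref{thm:lower}). The difficulty
is that cliques come in many shapes, and a badly shaped clique might be unable to
grow without first shedding many vertices. It would then create a long false branch.
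We exclude this by deforming convex sets along Minkowski combinations, where a
Brunn--Minkowski inequality prevents the loss of mass. Spurious edges are handled by
replacing each clique with a Tukey depth region.

To our knowledge, earlier theory for the CPM concerns a fixed order $k$: the
percolation threshold in Erd\H{o}s--R\'enyi graphs \cite{br}, and branching
approximations and simulations in geometric graphs \cite{tvg}. For geometric graphs
the height of the tree, which is the clique number, is known to first order
\cite{penrose}. Under edge noise and at most logarithmic geometric degree, it is
known up to constants in several regimes \cite{ktw}. A consistency theory for
modularity on geometric graphs is given in \cite{ds}. Cluster trees and persistent
diagrams of a density can be estimated from observed positions \cite{cd,bmt}.
Thresholding vertex degrees does a similar job when degrees reflect the density
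\cite{channarond}, and latent distances can be denoised when edge probabilities are
a function of distance \cite{hjm}. Our model assumes neither property.

Our results also apply to topological data analysis. The cliques of a geometric
graph, filtered by size, form a fixed-radius slice of Sheehy's subdivision-Rips
bifiltration \cite{sheehy}. This bifiltration is stable \cite{bl}, but its known
comparisons with \v{C}ech and degree bifiltrations change the radius by a constant
factor \cite{bl,lm}, and hence change density levels by a constant factor. We show
that a single slice recovers the persistent homology of the density.

\section{Background}

\subsection{Clique communities and community trees}

A family $\cF$ of subsets of $[n]$ is {\bf hereditary} if it is nonempty and closed
under taking subsets. For $k\ge2$, two $k$-element members of $\cF$ are adjacent if
they share $k-1$ elements, and a {\bf $k$-community} is a connected class of this
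relation. It contains a vertex if one of its members does. At order $1$ there is a
single community, the root, which contains every vertex. The $(k-1)$-subsets of the
members of a $k$-community all lie in one $(k-1)$-community, its parent. This
defines a tree $T(\cF)$.

When $\cF$ consists of the cliques of a graph $G$, we obtain the {\bf community
tree} $T(G)$ of \cite{ccgb}. We keep two classes distinct even if they span the same
subgraph.

We also use a relaxation. A vertex set is a {\bf $(\tau,t)$-clique} if any two of its
disjoint $t$-element subsets are joined by at least $\tau t^2$ edges. These sets form
a hereditary family, whose tree $T_{\tau,t}(G)$ we call the {\bf relaxed community
tree}. Note that $T_{1,1}(G)=T(G)$.

\subsection{Latent distance networks and cluster trees}

Fix any norm on $\R^d$, with closed balls $B(x,r)$. Let $f\le\Lambda$ be a
continuous probability density on $\R^d$ that vanishes outside $[0,1]^d$, and let $P$
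be its distribution. The {\bf cluster tree} $T(f)$ consists of the path components of
the sets $L_\lambda=\{f\ge\lambda\}$. Throughout, $n\ge3$, and $C$ denotes constants
that depend only on $d$, the norm and $\Lambda$.

Let $X_1,\dots,X_n$ be independent with density $f$, and write
$X_A=\{X_i:i\in A\}$. Take $r\in(0,1]$, $\delta\in[0,1]$ and $0\le q<a\le1$, all of
which may depend on $n$. In a {\bf latent distance network} $G$, the edges are
independent given the positions, and their conditional probabilities satisfy
\[
p_{ij}\ge a\ \text{ if }\|X_i-X_j\|\le r,\qquad
p_{ij}\le q\ \text{ if }\|X_i-X_j\|>(1+\delta)r .
\]
We call the first kind of pair {\bf close} and the second kind {\bf far}. The
$p_{ij}$ are otherwise arbitrary, and only $G$ is observed. In the {\bf two-level
model}, $\delta=0$ and both bounds are equalities. This is a random geometric graph
after a stochastic update that deletes each edge with probability $p=1-a$ and inserts
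each non-edge with probability $q$.

We put
\[
V=\vol B(0,r/2),\qquad m=nV,\qquad I=\frac{(a-q)^2}{a(1-q)}\in(0,1].
\]
About $mf(x)$ positions fall in $B(x,r/2)$, so $m$ is the unit of clique order. The
number $I$ measures the signal carried by one pair. It equals $1-q$ when $a=1$.

\section{Consistency of community trees}

\subsection{Persistent diagrams and tree metrics}

We regard a tree as a family of sets $T_\lambda$, $\lambda\in\R$, with ancestor maps
$T_\lambda\to T_{\lambda'}$ for $\lambda'\le\lambda$. The rescaled tree $T(\cF)/m$ has
the $\lceil\lambda m\rceil$-communities at level $\lambda$, and only the root if
$\lambda m\le1$.

An $\varepsilon$-interleaving of two trees is a family of maps
$T_\lambda\to T'_{\lambda-\varepsilon}$ and $T'_\lambda\to T_{\lambda-\varepsilon}$
that commute with the ancestor maps and whose composites are ancestor maps. The
{\bf interleaving distance} $d_I(T,T')$ is the infimum of the possible $\varepsilon$
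\cite{mbw}. It controls which branches merge with which. It also dominates the
{\bf bottleneck distance} $d_B$ between persistent diagrams, which is the metric of
\cite{ccgb}. (We give the oldest component the death time $0$. Using order $1$
instead, as in \cite{ccgb}, changes $d_B$ by at most $1/m$.)

The order complex of a partially ordered set has the finite chains as its simplices.
Let $\cF_\lambda$ be the order complex of $\{A\in\cF:|A|\ge\lambda m\}$ under
inclusion. We write $PD_j(\cF)$ and $PD_j(f)$ for the persistent diagrams of the
filtrations $(\cF_\lambda)$ and $(L_\lambda)$ in homological degree $j$, over any field.

\subsection{Consistency theory}

The following definition isolates the two properties of cliques that we need.

\begin{definition}\label{def:geo}
Given the positions, a hereditary family $\cF$ is {\bf $(t,\delta,s)$-geometric} if
the following conditions hold.
\begin{enumerate}
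\item[(G1)] There is a set $W\subset[n]$ such that every $A\subset[n]$ with
$\diam X_A\le r$ satisfies $A\setminus W\in\cF$ and $|A\cap W|\le s$.
\item[(G2)] No member of $\cF$ contains two $t$-element sets $S,S'$ with
$\|X_i-X_j\|>(1+\delta)r$ for all $i\in S$ and $j\in S'$.
\end{enumerate}
\end{definition}

The cliques of the random geometric graph are $(1,0,0)$-geometric. Suppose we add a
set of edges that contains no complete bipartite graph $K_{t,t}$, and remove a set
of edges covered by $s$ vertices. The cliques are then $(t,0,s)$-geometric. Thus the
$s$ of (G1) is a local form of the removal star number of \cite{ccgb}.

Let $\Omega$ be the least number such that, for every $y\in\R^d$, some affine function
$\ell_y$ satisfies $|f-\ell_y|\le\Omega$ on $B(y,2r)$. Then $\Omega\to0$ as $r\to0$,
and $\Omega=O(r^\alpha)$ if $f$ is H\"older of order $\alpha\le2$. This is the bias
term. The sampling term is
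\[
\eta=\sqrt{\frac{\log n}{m}}+m^{-2/(d+1)}+\mathbf 1_{\{d=3\}}\frac{\log(2m)}{\sqrt m}.
\]

\begin{theorem}\label{thm:main}
Let $m\ge\log n$. With probability at least $1-1/n$, the following holds
simultaneously for all integers $1\le t\le m$, all $\delta\in[0,1]$, all $s\ge0$ and
all $(t,\delta,s)$-geometric families $\cF$:
\[
d_I\big(T(\cF)/m,\,T(f)\big)\le
3\Omega+C\Big(\eta+\delta+(t/m)^{2/(d+1)}\Big)+\frac sm .
\]
The same bound holds for the bottleneck distance between $PD_j(\cF)$ and $PD_j(f)$,
for every $j\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For the random geometric graph, the theorem
gives $T(G)/m\to T(f)$ whenever $r\to0$ and $m/\log n\to\infty$. In that case the
communities also contain the right vertices, in the sense of the merge distortion
metric \cite{ebw}. Let $k_{ij}$ be the largest order of a community containing both
$i$ and $j$. Let $M_f(x,y)$ be the supremum of the levels $\lambda$ at which $x$ and
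$y$ lie in one path component of $L_\lambda$, and let $\omega$ be the modulus of
continuity of $f$.

\begin{corollary}\label{cor:merge}
Let $a=1$, $q=\delta=0$ and $m\ge\log n$. With probability at least $1-1/n$,
\[
\max_{i,j}\big|k_{ij}/m-M_f(X_i,X_j)\big|\le\omega(r)+3\Omega+C\eta .
\]
\end{corollary}

This is proved at the end of Appendix~\ref{app:main}.

\subsection{Stochastic updates}

\begin{theorem}\label{thm:cpm}
Let $G$ be a latent distance network and let $p=1-a$.
\begin{enumerate}
\item[(i)] If $(1-q)m\ge4\log n$, then with probability at least $1-3/n$,
\[
d_I\big(T(G)/m,\,T(f)\big)\le3\Omega+
C\bigg(\eta+\delta+\Big(\frac{\log n}{(1-q)m}\Big)^{2/(d+1)}+pm\bigg).
\]
\item[(ii)] In the two-level model, fix $f$ and let $r\to0$ and
$(1-q)m/\log n\to\infty$. Then $T(G)/m\to T(f)$ in probability, in either $d_I$ or
$d_B$, if and only if $pm\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
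We prove (i), which gives the sufficiency in (ii). The necessity is proved in
Appendix~\ref{app:del}. Condition on positions for which Lemma~\ref{lem:dev} holds.
This is the event of Theorem~\ref{thm:main}, and on it every ball of radius $2r$
contains at most $Cm$ positions.

Let $t=\lceil3\log n/(1-q)\rceil$, so that $t\le m$. The cliques violate (G2) with
probability at most $n^{2t}q^{t^2}\le n^{2t}e^{-(1-q)t^2}\le n^{-t}$.

Let $W$ be the set of endpoints of the close pairs that are not edges. If
$\diam X_A\le r$ and $i\in A$, then every such pair that meets $A$ has both positions
in $B(X_i,2r)$. The number of such pairs in this ball is dominated by a binomial
variable of mean at most $Cpm^2$. By the Chernoff bound, with probability at least
$1-1/n$ it is at most $C(pm^2+\log n)$ for every $i$. So (G1) holds with
$s/m\le C(pm+\eta)$, and Theorem~\ref{thm:main} applies.
\end{proof}

Insertions and deletions thus have very different effects. Inserting $99\%$ of all
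non-edges does not change the limit, while deleting a constant number of edges per
vertex does. The relaxed tree removes this asymmetry.

\begin{theorem}\label{thm:relaxed}
Let $G$ be a latent distance network with $mI\ge31\log n$. Put $\tau=(a+q)/2$ and
$t=\lceil30\log n/I\rceil$. With probability at least $1-2/n$,
\[
d_I\big(T_{\tau,t}(G)/m,\,T(f)\big)\le3\Omega+
C\bigg(\eta+\delta+\Big(\frac{\log n}{mI}\Big)^{2/(d+1)}\bigg).
\]
\end{theorem}

\begin{proof}
Condition on the positions, and let $S,S'$ be disjoint sets of size $t$. Each of
$q(1-q)$, $a(1-a)$ and $a-q$ is at most $a(1-q)$. If all pairs in $S\times S'$ are
far, Bernstein's inequality bounds the probability of at least $\tau t^2$ edges
between $S$ and $S'$ by
\[
\exp\Big(-\frac{t^2(a-q)^2/4}{2(1+1/6)\,a(1-q)}\Big)\le e^{-t^2I/10}\le n^{-3t}.
\]
If all the pairs are close, the same bound holds for the probability of fewer than
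$\tau t^2$ edges. There are at most $n^{2t}$ choices of $(S,S')$. Hence, with
probability at least $1-n^{-t}$, the $(\tau,t)$-cliques are
$(t,\delta,0)$-geometric with $W=\emptyset$. Since $t\le m$,
Theorem~\ref{thm:main} applies.
\end{proof}

The bounds of Theorems~\ref{thm:cpm} and \ref{thm:relaxed} also hold for the diagrams
in every degree. In the two-level model with $r\to0$, the relaxed tree is consistent
once $mI/\log n\to\infty$, and so is the ordinary tree when $a=1$. The next theorem
shows that the order $\log n$ cannot be improved by any method.

\begin{theorem}\label{thm:lower}
There are smooth densities $f_2$ and $f_3$, whose cluster trees have two and three
leaves, with the following property. For every $\kappa>1$ there is $c>0$ such that,
in the two-level model with
\[
a\le\kappa q,\qquad I\ge n^{-c},\qquad m\ge1,\qquad mI\le c\log n,
\]
the total variation distance between the laws of $G$ under $f_2$ and $f_3$ tends to
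zero.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The closest result is that of Mao, Wein and
Zhang \cite{mwz}, who treat uniform positions on a circle. When $a\asymp q\le1/2$,
they show under mild conditions that the geometry is undetectable if $mI\to0$ and
recoverable if $mI/\log n\to\infty$. We follow their use of a conditional second
moment. Expanding it over connected subgraphs gains the factor $\log n$, in a
narrower range of $m$ than theirs.

\section{Examples}

{\bf A geometric graph buried in noise.}
Take the two-level model with $a=1$, $q=1/2$, $r\to0$ and $m/\log n\to\infty$. With
high probability the inserted edges contain a matching of size proportional to $n$,
so the $TSN$ of the update has order $n$. The tree has height $O(m)=o(n)$, so the
$TSN$ bound gives no information. Theorem~\ref{thm:cpm} shows that the tree moves by
only $o(m)$. This remains true if the far pairs have arbitrary unknown probabilities
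in $[0,1/2]$, which can make the vertex degrees unrelated to $f$. Computing $T(G)$
requires no knowledge of $r$, $q$, the dimension or the norm.

\medskip\noindent{\bf H\"older densities.}
Let $f$ be H\"older of order $\alpha\le2$, and suppose that
$r\asymp h:=(\log n/n)^{1/(2\alpha+d)}$. Let $\delta=0$ and let $q<a$ be fixed. For
$d\le2$, the relaxed tree has error $O(h^\alpha)$, and so does the ordinary tree if
$a=1$. For $d=3$ our bound has an extra factor $\sqrt{\log n}$.

The rate $h^\alpha$ is minimax over a sufficiently large H\"older ball, even for
estimators that see the positions. The argument is standard. Let $f^{(0)}$ be smooth
and equal to its maximum on a small cube. Let $g\ne0$ be smooth and compactly
supported with $\int g=0$. Put $f^{(j)}=f^{(0)}+bh^\alpha g((\cdot-x_j)/h)$ for
$1\le j\le J\asymp h^{-d}$, with disjoint perturbations inside that cube. The height
of each $T(f^{(j)})$ exceeds that of $T(f^{(0)})$ by $bh^\alpha\max g$. The $\chi^2$
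divergence of the uniform mixture of their sample laws from the sample law of
$f^{(0)}$ is at most $J^{-1}(1+O(b^2h^{2\alpha+d}))^n\le J^{-1}n^{O(b^2)}$. This tends
to zero for a small constant $b$.

\medskip\noindent{\bf Smooth link functions.}
Let $p_{ij}=w(\|X_i-X_j\|/r)$ for a fixed nonincreasing $w$ with $w'(1)<0$, such as
the logistic link of \cite{hrh}. Take $a=w(1)$ and $q=w(1+\delta)$, so that $I$ is at
least a constant times $\delta^2$. If $m/\log n\to\infty$, the choice
$\delta=(\log n/m)^{2/(d+5)}$ in Theorem~\ref{thm:relaxed} gives the error
$O\big(\Omega+(\log n/m)^{2/(d+5)}\big)$.

\section{Discussion and Future Work}

In a latent distance network, the community tree has a population counterpart, and
that counterpart is the cluster tree. Long branches correspond to prominent modes of
the latent density, and merging orders estimate the levels at which clusters join.
Several questions remain.

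\begin{itemize}
\item {\bf Computation.} Our results are statistical, and we do not give a
polynomial-time algorithm. On the circle there is evidence that efficient recovery
needs a much stronger signal than exhaustive search does \cite{mwz}.

\item {\bf Higher dimensions.} For $d\ge4$, the term $m^{-2/(d+1)}$ makes our bound
slower than the rate $h^\alpha$ above. We do not know whether a deterministic
relabeling of the orders would remove this term.

\item {\bf Pruning under deletions.} Theorem~\ref{thm:cpm}(ii) concerns the whole
tree on the scale $m$. The largest ordinary clique communities may still follow the
level sets of $f$ on another scale.

\item {\bf Curved latent spaces.} Minkowski combinations use the linear structure of
$\R^d$. A version for manifolds would have to patch the deformations across charts.
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

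We use the following known results.
\begin{enumerate}
\item[(F1)] If $g,g'$ are order-preserving maps between two posets and $g\le g'$
pointwise, they induce homotopic maps of order complexes \cite[Section 10]{bjorner}.
\item[(F2)] (Carrier lemma \cite[Section 10]{bjorner}.) Assign to each simplex
$\sigma$ of a complex a contractible subspace $\Gamma(\sigma)$ of a space $Y$, with
$\Gamma(\sigma)\subset\Gamma(\sigma')$ for $\sigma\subset\sigma'$. Any two continuous
maps into $Y$ that send each $\sigma$ into $\Gamma(\sigma)$ are homotopic.
\item[(F3)] A measure $\mu$ with a log-concave density satisfies
$\mu((1-u)K+uK')\ge\mu(K)^{1-u}\mu(K')^u$ for convex $K,K'$ and $0<u<1$
\cite{prekopa}. In particular, a convex set of diameter at most $r$ has volume at
most $V$, because $(K-K)/2\subset B(0,r/2)$.
\item[(F4)] Let $K\neq\emptyset$ be compact and convex with $\diam K\le2r$, and let
$0<\zeta\le1$. The points within distance $\zeta r$ of $\partial K$ have volume at most
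$C\zeta V$. There is an intersection $Q$ of at most $C\zeta^{-(d-1)/2}$ closed
half-spaces with $K\subset Q\subset K+B(0,\zeta r)$ \cite{dudley74,dudley}.
\item[(F5)] Put $b=\max(d-1,1)/2$. For $0<\zeta\le1$, there are at most
$\exp(C\zeta^{-b})$ pairs of sets $K^-\subset K^+$ with $\vol(K^+\setminus K^-)\le\zeta$,
called brackets, such that every compact convex subset of $[0,1]^d$ lies between the
two sets of some pair \cite{bronshtein}, \cite[Section 8.4]{dudley}.
\item[(F6)] A persistence module is q-tame if its maps between distinct levels have
finite rank. The diagrams of two $\varepsilon$-interleaved q-tame modules are within
bottleneck distance $\varepsilon$. The superlevel homology of a continuous function on
a finite polyhedron is q-tame \cite{cdgo}. This covers $(L_\lambda)$, since
$L_\lambda\subset[0,1]^d$ for $\lambda>0$.
\end{enumerate}

Let $\cK$ be the set of compact convex subsets of $\R^d$ of diameter at most $r$,
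including $\emptyset$, ordered by inclusion. Let $\cK_\lambda$ be the order complex of
$\{K\in\cK:P(K)\ge\lambda V\}$. We compare both $(L_\lambda)$ and $(\cF_\lambda)$ with
$(\cK_\lambda)$. All three filtrations are constant and contractible for $\lambda\le0$.

Two such filtrations $Y,Z$ are called {\bf $\varepsilon$-interleaved} if there are
continuous maps $\varphi:Y_0\to Z_0$ and $\psi:Z_0\to Y_0$ with the following
properties for every $\lambda$. First, $\varphi(Y_\lambda)\subset Z_{\lambda-\varepsilon}$
and $\psi(Z_\lambda)\subset Y_{\lambda-\varepsilon}$. Second, the maps
$\psi\varphi:Y_\lambda\to Y_{\lambda-2\varepsilon}$ and
$\varphi\psi:Z_\lambda\to Z_{\lambda-2\varepsilon}$ are homotopic to the inclusions. The
second property is automatic for $\lambda\le2\varepsilon$.

We begin with three lemmas. The first one rules out false branches.

\begin{lemma}\label{lem:contract}
Let $U\subset\R^d$ be convex, let $\mu$ have a bounded log-concave density on $U$, and
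let $v>0$. The order complex of $\cM=\{K\in\cK:K\subset U,\ \mu(K)>v\}$ is empty or
contractible.
\end{lemma}

\begin{proof}
Fix $K^*\in\cM$, and put $H_u(K)=(1-u)K+uK^*$ for $K\in\cM$ and $u\in[0,1]$. This set
is compact and convex, lies in $U$, and has diameter at most $r$. By (F3),
\[
\mu(H_u(K))\ge\min\{\mu(K),\mu(K^*)\}>v .
\]
For fixed $K$, the path $u\mapsto H_u(K)$ is Lipschitz in the Hausdorff metric. So by
(F4), $\mu(H_u(K)\setminus H_{u'}(K))\to0$ uniformly as $|u-u'|\to0$.

Let $\cM'\subset\cM$ be finite. We can therefore choose $0=u_0<\dots<u_l=1$ such that
$H_{u_i}(K)\cap H_{u_{i+1}}(K)\in\cM$ for all $i<l$ and all $K\in\cM'$. The three maps
\[
H_{u_i}\ \supset\ H_{u_i}\cap H_{u_{i+1}}\ \subset\ H_{u_{i+1}}
\]
from $\cM'$ to $\cM$ preserve order. By (F1), the inclusion $H_0$ is homotopic to the
constant map $H_1$. Every map from a sphere has its image in a finite subcomplex, so
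it is null-homotopic. Whitehead's theorem completes the proof.
\end{proof}

Write $N(S)=|\{i:X_i\in S\}|$ and $Z(S)=N(S)-nP(S)$. The second lemma is a localized
form of the classical chaining bound for convex sets.

\begin{lemma}\label{lem:dev}
Let $m\ge\log n$. With probability at least $1-1/n$, every compact convex $K$ with
$\diam K\le4r$ satisfies $|Z(K)|\le C\eta m$.
\end{lemma}

\begin{proof}
We may assume that $K$ meets $[0,1]^d$. Choose at most $Cr^{-d}\le Cn$ cubes of side
$Cr$ such that each such $K$ lies in one of them. By (F5), for each $j\ge0$ each cube
contains a system of at most $\exp(C2^{jb})$ brackets with
$\vol(K^+\setminus K^-)\le2^{-j}V$. Assign to $K$ a cube and brackets
$K_j^-\subset K\subset K_j^+$, and put $K_{-1}^+=\emptyset$.

Let $u_j=2^{jb}+\log n$, and let $J$ be the largest integer with $u_J\le2^{1-J}m$. Then
$J\ge0$. Fix $0\le j\le J$. As $K$ varies, the sets
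\[
K_j^+\setminus K_{j-1}^+,\qquad K_{j-1}^+\setminus K_j^+,\qquad K_j^+\setminus K_j^-
\]
take at most $e^{Cu_j}$ values $S$, and each has $nP(S)\le C2^{-j}m$. Also
$u_j\le2^{1-j}m$. Bernstein's inequality and a union bound show that, with probability
at least $1-1/n$, we have $|Z(S)|\le C\sqrt{2^{-j}mu_j}$ for all these $S$ and all
$j\le J$.

On this event, both $N$ and $nP$ of $K_J^+\setminus K_J^-$ are at most $C2^{-J}m$, which
bounds $|Z(K_J^+)-Z(K)|$. Telescoping gives
\[
|Z(K)|\le C2^{-J}m+C\sqrt{m\log n}+C\sqrt m\sum_{j=0}^J2^{j(b-1)/2}.
\]
By the choice of $J$, we have $2^J\le(2m)^{1/(b+1)}$ and
$2^{-J}m<u_{J+1}\le C(m^{b/(b+1)}+\log n)\le C\eta m$. The last term of the display is
at most $C\sqrt m$ for $d\le2$, at most $C\sqrt m\log(2m)$ for $d=3$, and at most
$Cm^{(d-1)/(d+1)}$ for $d\ge4$.
\end{proof}

The third lemma assigns a convex set to each member of $\cF$. It must do so
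monotonically, so that overlaps between members are preserved.

\begin{lemma}\label{lem:core}
Assume the conclusion of Lemma~\ref{lem:dev}, and let $\cF$ satisfy (G2) with
$1\le t\le m$. There is an order-preserving map $D:\cF\to\cK$ with
$D(A)\subset\conv X_A$ such that the core $A^\circ=\{i\in A:X_i\in D(A)\}$ satisfies
\[
|A\setminus A^\circ|\le\beta m,\qquad\text{where }
\beta=C\big(\eta+\delta+(t/m)^{2/(d+1)}\big).
\]
\end{lemma}

\begin{proof}
Define
\[
D_0(A)=\bigcap_{S\subset[n],\ |S|<t}\conv X_{A\setminus S},\qquad
D(A)=\{x:B(x,\delta r/2)\subset D_0(A)\}.
\]
The first set is the region of Tukey depth at least $t$ \cite{tukey}. Both sets are
compact and convex, lie in $\conv X_A$, and increase with $A$.

Suppose that $x,y\in D_0(A)$ and $\|x-y\|>(1+\delta)r$. Take a linear functional $u$
of dual norm one with $u(x-y)=\|x-y\|$. The set $S=\{i\in A:u(X_i)\ge u(x)\}$ has at
least $t$ elements, since $x\notin\conv X_{A\setminus S}$. The same holds for
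$S'=\{i\in A:u(X_i)\le u(y)\}$. All pairs in $S\times S'$ are far, contradicting (G2).
Thus $\diam D_0(A)\le(1+\delta)r$. A segment in $D(A)$ can be extended by $\delta r/2$
at both ends inside $D_0(A)$, so $D(A)\in\cK$.

Let $H$ be a convex set disjoint from $D_0(A)$. By Helly's theorem, $H$ is disjoint
from the intersection of at most $d+1$ of the sets $\conv X_{A\setminus S}$. Every
$i\in A$ with $X_i\in H$ must lie in one of the corresponding sets $S$. Hence
\begin{equation}\label{eq:helly}
|\{i\in A:X_i\in H\}|\le(d+1)t .
\end{equation}

Put $\zeta=(t/m)^{2/(d+1)}$, so that $t\le\zeta m$. If $D_0(A)=\emptyset$, then
\eqref{eq:helly} with $H=\R^d$ proves the lemma. Otherwise, let $Q$ be the polytope
that (F4) gives for $D_0(A)$. It has diameter at most $4r$. Its complement is a union of
at most $C\zeta^{-(d-1)/2}$ open half-spaces disjoint from $D_0(A)$. By
\eqref{eq:helly}, at most $Ct\zeta^{-(d-1)/2}=C\zeta m$ elements of $A$ have positions
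outside $Q$. The set $Q\setminus D(A)$ lies within distance $\max(\zeta,\delta)r$ of
$\partial D_0(A)$. So Lemma~\ref{lem:dev} and (F4) give
\[
N(Q)-N(D(A))\le nP(Q\setminus D(A))+C\eta m\le C(\zeta+\delta+\eta)m .
\]
Adding the two counts proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
Fix $\xi>0$, and work on the event of Lemma~\ref{lem:dev}.

\medskip\noindent
{\bf Part I: $(\cK_\lambda)$ and $(L_\lambda)$ are $\varepsilon_0$-interleaved, where
$\varepsilon_0=3\Omega+\xi$.}

{\em The map $\varphi$.} Send each $K\in\cK$ of positive volume to its centroid, and
the other members of $\cK$ to arbitrary points. Extend affinely over simplices to get
$\varphi:\cK_0\to\R^d$. Let $\lambda>0$, let $\sigma=(K_0\subset\dots\subset K_l)$ be a
simplex of $\cK_\lambda$, and pick $y\in K_0$. Each $K_i$ lies in $B(y,r)$ and has volume
in $(0,V]$. The value of $\ell_y$ at the centroid of $K_i$ is its mean over $K_i$, which
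is at least $P(K_i)/\vol K_i-\Omega\ge\lambda-\Omega$. So $\ell_y\ge\lambda-\Omega$ on
$\varphi(\sigma)$, and
\begin{equation}\label{eq:phi}
\varphi(\sigma)\subset K_l\cap L_{\lambda-2\Omega}.
\end{equation}

{\em The map $\psi$.} For $0<h<r/2$, call $K\in\cK$ a near-ball at $x$ if
$B(x,r/2-h)\subset K\subset B(x,r/2+h)$. Choose $h$ so small that two conditions hold
for all $x$. First, every near-ball $K$ at $x$ has $P(K)\ge P(B(x,r/2))-\xi V$. Second,
the centroids of the near-balls at $x$ lie in a ball around $x$ on which
$|f-f(x)|\le\xi$. This is possible because $f$ is bounded and uniformly continuous. The
mean of $\ell_x$ over $B(x,r/2)$ is $\ell_x(x)$, so
\begin{equation}\label{eq:near}
P(K)\ge(f(x)-2\Omega-\xi)V\quad\text{for every near-ball $K$ at $x$.}
\end{equation}
Take a locally finite triangulation of $\R^d$ by simplices of diameter at most $h$. Send
the barycenter of each simplex to the intersection of the balls $B(z,r/2)$ over its
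vertices $z$. This assignment reverses inclusions, so it defines a simplicial map
$\psi:\R^d\to\cK_0$ on the barycentric subdivision. Each $\psi(x)$ lies in a simplex
whose vertices are near-balls at $x$. By \eqref{eq:near},
$\psi(L_\lambda)\subset\cK_{\lambda-\varepsilon_0}$.

{\em The composite $\varphi\psi$.} The point $\varphi\psi(x)$ is a convex combination of
centroids of near-balls at $x$. So for $x\in L_\lambda$, the segment from $x$ to
$\varphi\psi(x)$ lies in $L_{\lambda-\xi}$. These segments give the required homotopy.

{\em The composite $\psi\varphi$.} Let $\lambda>2\varepsilon_0$ and put
$v=(\lambda-5\Omega-2\xi)V>0$. For a simplex $\sigma=(K_0\subset\dots\subset K_l)$ of
$\cK_\lambda$, define
\[
U_\sigma=K_l+B(0,r),\qquad
g_\sigma=\max\Big\{0,\ \inf_{y\in K_0}\ell_y\Big\}\quad\text{on }U_\sigma .
\]
The function $g_\sigma$ is the positive part of a concave function, so it is
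log-concave. Since $U_\sigma\subset B(y,2r)$ for all $y\in K_0$, we have
$|g_\sigma-f|\le\Omega$ on $U_\sigma$. The measure $\mu_\sigma$ with density $g_\sigma$
therefore satisfies
\begin{equation}\label{eq:mu}
|\mu_\sigma(K)-P(K)|\le\Omega V\quad\text{for all $K\in\cK$ with $K\subset U_\sigma$.}
\end{equation}
Let $\Gamma(\sigma)$ be the order complex of
$\{K\in\cK:K\subset U_\sigma,\ \mu_\sigma(K)>v\}$. It has four properties.
\begin{itemize}
\item It increases with $\sigma$. Enlarging the chain enlarges $K_l$ and shrinks $K_0$,
so it increases both $U_\sigma$ and $g_\sigma$.
\item It contains $\sigma$, by \eqref{eq:mu}. Hence it is contractible, by
Lemma~\ref{lem:contract}.
\item It contains $\psi\varphi(\sigma)$. Indeed, let $K$ be a near-ball at a point of
$\varphi(\sigma)$. By \eqref{eq:phi}, \eqref{eq:near} and \eqref{eq:mu}, we have
$K\subset U_\sigma$ and $\mu_\sigma(K)\ge(\lambda-5\Omega-\xi)V>v$.
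\item It lies in $\cK_{\lambda-6\Omega-2\xi}=\cK_{\lambda-2\varepsilon_0}$, by
\eqref{eq:mu}.
\end{itemize}
By (F2), $\psi\varphi:\cK_\lambda\to\cK_{\lambda-2\varepsilon_0}$ is homotopic to the
inclusion.

\medskip\noindent
{\bf Part II: $(\cF_\lambda)$ and $(\cK_\lambda)$ are $\varepsilon_1$-interleaved, where
$\varepsilon_1=\beta+C\eta+s/m$.}

We use the map $D$ of Lemma~\ref{lem:core} and the map
$R(K)=\{i:X_i\in K\}\setminus W$. By (G1), $R$ is an order-preserving map from $\cK$ to
$\cF$. By Lemmas~\ref{lem:dev} and \ref{lem:core},
\[
nP(D(A))\ge|A|-(\beta+C\eta)m,\qquad |R(K)|\ge nP(K)-C\eta m-s .
\]
So both maps lower the level by at most $\varepsilon_1$. We also have
\[
D(R(K))\subset\conv X_{R(K)}\subset K,\qquad
A\ \supset\ A^\circ\setminus W\ \subset\ R(D(A)).
\]
The map $A\mapsto A^\circ\setminus W$ preserves order. Since $\diam X_{A^\circ}\le r$,
(G1) gives $|A^\circ\setminus W|\ge|A|-\beta m-s$. Thus all the maps in this display
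lower the level by at most $2\varepsilon_1$, and (F1) gives both homotopies.

\medskip\noindent{\bf Part III: Diagrams and trees.}

Apply homology to Parts I and II and compose the interleavings. By (F6), the bottleneck
distance between $PD_j(\cF)$ and $PD_j(f)$ is at most $\varepsilon_0+\varepsilon_1$.
Taking path components instead, the tree of components of $(\cF_\lambda)$ is
$(\varepsilon_0+\varepsilon_1)$-interleaved with $T(f)$.

All $k$-subsets of a member of $\cF$ lie in one $k$-community. So each component of
$\cF_{k/m}$ determines a $k$-community. Conversely, two adjacent $k$-element members are
joined through their intersection in $\cF_{(k-1)/m}$. So each $k$-community determines
a component of $\cF_{(k-1)/m}$. These maps commute with the ancestor maps and compose to
ancestor maps. Hence $T(\cF)/m$ is $(1/m)$-interleaved with the tree of components. Since
$1/m\le\eta$, letting $\xi\to0$ proves the theorem. \hfill$\Box$

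\medskip\noindent{\bf Proof of Corollary~\ref{cor:merge}.}
Here $t=1$, $W=\emptyset$ and $D(A)=\conv X_A$. Put
$\varepsilon=\varepsilon_0+\varepsilon_1$, and choose $\varphi(K)\in K$ for every nonempty
$K$ of volume zero.

If $k=k_{ij}\ge2$, there are cliques $A\ni i$ and $A'\ni j$ that are joined in
$\cF_{(k-1)/m}$. Their images under $\varphi D$ are joined in $L_{(k-1)/m-\varepsilon}$,
and lie within distance $r$ of $X_i$ and $X_j$ respectively. Hence
$M_f(X_i,X_j)\ge(k-1)/m-\varepsilon-\omega(r)$. This also holds when $k=1$.

Conversely, let $X_i$ and $X_j$ be joined in $L_\lambda$. Then $\psi(X_i)$ and $\psi(X_j)$
are joined in $\cK_{\lambda-\varepsilon_0}$. By \eqref{eq:near}, all near-balls at $X_i$
belong to this complex, and they all contain the near-ball $B(X_i,r/2-h)$. The same is
true at $X_j$. So $B(X_i,r/2)$ and $B(X_j,r/2)$ are joined in
$\cK_{\lambda-\varepsilon_0}$. Their images under $R$ contain $i$ and $j$ respectively, and
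are joined in $\cF_{\lambda-\varepsilon}$. By Part III, $k_{ij}\ge(\lambda-\varepsilon)m$.
Now let $\xi\to0$. \hfill$\Box$

\section{Proof of the necessity in Theorem~\ref{thm:cpm}(ii)}\label{app:del}

Suppose that $pm\ge c_0>0$ along a subsequence. Let $F=\max f\in[1,\Lambda]$, and fix a
small $\xi\in(0,1/4)$. Generate the deletions from an independent Erd\H{o}s--R\'enyi
graph $H\sim G(n,p)$, so that a close pair is missing from $G$ exactly when it is an edge
of $H$.

As in the proof of (i), with high probability Lemma~\ref{lem:core} applies to the cliques
of $G$ with $\beta=o(1)$. The core of any clique is then an independent set of $H$ whose
positions lie in a member of $\cK$.

Every $K\in\cK$ has $P(K)\le FV$. Take the brackets of Lemma~\ref{lem:dev} at a fixed large
level $j$. They give $O(n)$ sets $K^+$ with $P(K^+)\le(F+\xi/2)V$ such that each
$K\in\cK$ meeting $[0,1]^d$ lies in one of them. Since $m/\log n\to\infty$, with high
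probability each of these sets contains at most $(F+\xi)m$ positions.

Let $k=\lceil(F-\xi)m\rceil$. A set with at most $(F+\xi)m$ elements has at most
$e^{C\sqrt\xi\,m}$ subsets of size $k$. Each is independent in $H$ with probability at
most $e^{-pk(k-1)/2}$, which is at most $e^{-c_0m/4}$ for large $n$. Choose $\xi$ with
$C\sqrt\xi\le c_0/8$. By a union bound, with high probability no core has $k$ or more
elements.

So $T(G)/m$ has height at most $F-\xi+o(1)$. The diagram of $T(f)$ has a point with birth
time $F$ and death time $0$. Any matching moves this point by at least $\xi-o(1)$, so
$d_I\ge d_B\ge\xi-o(1)$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $g$ be a smooth, radially decreasing probability density with small compact support.
Take three translates of $g$ with disjoint supports in $[0,1]^d$. Let $f_2$ and $f_3$ be
their mixtures with weights $(\frac12,\frac12,0)$ and $(\frac23,\frac16,\frac16)$, and let
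$\Lambda$ bound both.

Take $c\le1/30$. Then $r\to0$, and $\nu:=2^d\Lambda m$ satisfies $1\le\nu\le n^{1/20}$ for
large $n$. Every ball of radius $r$ has probability at most $\nu/n$. Both weight vectors
have sum of squares $1/2$, so for large $n$ the number $\rho=\Pr(\|X_1-X_2\|\le r)$ is the
same under both densities. Put $\bar q=q+(a-q)\rho$. It suffices to show that, under either
density, the law of $G$ is within $o(1)$ in total variation of the law $\mathbb Q$ of
$G(n,\bar q)$.

\medskip\noindent{\bf Part I: Truncation.}
Let $E$ be the set of close pairs. Put $M=\binom n2$ and $\Delta=\log n/(30\kappa I)$. Let
$\mathcal G$ be the event that $E$ has maximum degree at most $\Delta$ and
$|E|\ge\rho M-n^{3/4}$.

The variance of $|E|$ is at most $M\rho+n^3(\nu/n)^2\le2n\nu^2=o(n^{3/2})$. A given degree
exceeds $\Delta$ with probability at most $(e\nu/\Delta)^\Delta$. Here
$e\nu/\Delta\le C\kappa c$ and $\Delta\ge\log n/(30\kappa)$, so this probability is at most
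$n^{-2}$ if $c$ is small. Hence $\Pr(\mathcal G)\to1$.

Let $\mathcal L_X$ be the likelihood ratio of $G$, given the positions, with respect to
$\mathbb Q$. Put $\widetilde{\mathcal L}=\E_X[\mathbf 1_{\mathcal G}\mathcal L_X]$. This is at
most the likelihood ratio of $G$, and $\E_{\mathbb Q}\widetilde{\mathcal L}\to1$. So it is
enough to prove that $\E_{\mathbb Q}\widetilde{\mathcal L}^2\le1+o(1)$.

\medskip\noindent{\bf Part II: The second moment.}
Let $X'$ be an independent copy of the positions, with close pairs $E'$. Put
$\gamma=(a-q)^2/(\bar q(1-\bar q))$. Since $\bar q\ge a/\kappa$ and
$1-\bar q\ge(1-q)(1-\rho)$, we have $\gamma\le2\kappa I$. Define $\gamma'$ by
$1+\gamma'=(1+\gamma)e^{2\gamma\rho}$. Then $\gamma'=\gamma(1+O(\rho))\le3\kappa I$.

By the independence of the edges,
\[
\E_{\mathbb Q}[\mathcal L_X\mathcal L_{X'}]
=\prod_{i<j}\big(1+\gamma(\mathbf 1_E(ij)-\rho)(\mathbf 1_{E'}(ij)-\rho)\big).
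\]
A factor is at most $1+\gamma$, $e^{-\gamma\rho+\gamma\rho^2}$ or $e^{\gamma\rho^2}$,
according to whether the pair lies in both, exactly one or neither of $E$ and $E'$. So the
product is at most
\[
(1+\gamma')^{|E\cap E'|}\exp\big(\gamma\rho^2M-\gamma\rho(|E|+|E'|)\big).
\]
Using $\mathcal G$ for both copies, and $\gamma\rho n^{3/4}\to0$, we obtain
\begin{equation}\label{eq:second}
\E_{\mathbb Q}\widetilde{\mathcal L}^2\le
e^{-\gamma\rho^2M+o(1)}\ \E\big[\mathbf 1_{\mathcal G}(1+\gamma')^{|E\cap E'|}\big].
\end{equation}

\medskip\noindent{\bf Part III: Expansion over connected subgraphs.}
We have $(1+\gamma')^{|E\cap E'|}=\sum_{H\subset E\cap E'}(\gamma')^{|H|}$. For a nonempty
connected edge set $H$ with vertex set $S$, define
\[
z(H)=(\gamma')^{|H|}\Pr\big(H\subset E\cap E'
\text{ and $E$ restricted to $S$ has maximum degree at most }\Delta\big).
\]
The event in this definition depends only on the positions indexed by $S$. So these events
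are independent across the components of any edge set, and
\begin{equation}\label{eq:expand}
\E\big[\mathbf 1_{\mathcal G}(1+\gamma')^{|E\cap E'|}\big]
\le\prod_{H\text{ connected}}(1+z(H))\le\exp\Big(\sum_{H\text{ connected}}z(H)\Big).
\end{equation}

Single edges contribute at most $\gamma'\rho^2M=\gamma\rho^2M+o(1)$ to the sum, because
$\rho^3M\to0$.

Now fix a set $S$ of $k\ge3$ vertices. A connected $H$ on $S$ contains one of the $k^{k-2}$
spanning trees of $S$. Each tree lies in $E\cap E'$ with probability at most
$(\nu/n)^{2(k-1)}$. Under the degree condition, the remaining edges of $H$ are chosen among
at most $k\Delta/2$ pairs. So the connected edge sets on $k$ vertices contribute at most
\[
\binom nk k^{k-2}\Big(\frac{\gamma'\nu^2}{n^2}\Big)^{k-1}(1+\gamma')^{k\Delta/2}
\le n^{2-k}\,(3e\kappa\nu^2)^k\,n^{k/20}\le n^{2-3k/4}
\]
for large $n$. The sum over $k\ge3$ is $O(n^{-1/4})$. Thus \eqref{eq:expand} is at most
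$e^{\gamma\rho^2M+o(1)}$, and \eqref{eq:second} is at most $1+o(1)$. \hfill$\Box$

\end{document}
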